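\documentclass[12pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{coro}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}
\newtheorem{algo}[teo]{Algorithm}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}

\title{A lower bound for deterministic bundle splitting methods when one summand is not monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a strongly monotone operator $T=A+B$ on $\R^N$, where $B$ is monotone, $A$ need not be, and the summands have Lipschitz constants $\kappa_A\leq N\leq\kappa_B$ relative to the modulus of $T$. To halve a bound on the distance to the zero of $T$, a splitting method uses $O(\kappa_A)$ evaluations of $A$ and $O(\kappa_B)$ of $B$, whereas a cutting-plane method uses $O(N\log\kappa_B)$ of each. We prove that, for large $N$ and $\kappa_B\leq N^{1/2}\kappa_A$, no deterministic method combines the two advantages. It must evaluate $A$ more than $N/10$ times, or else evaluate $B$ at least $\kappa_B$ times up to logarithmic factors. This determines the whole trade-off in that range, up to such factors. The exponent $1/2$ is sharp, and the obstruction disappears when $A$ is monotone.
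\end{abstract}

\section{Introduction and motivation}

A bundle method solves the inclusion
\begin{equation}\label{inc}
0\in T(x),
\end{equation}
for a maximal monotone operator $T$ on $\R^N$, with an oracle that returns one element of $T(x)$ at each point $x$. The methods of Burachik, Sagastiz\'abal and Svaiter \cite{BSS} and of Sagastiz\'abal and Solodov \cite{SS} store the answers. Through the transportation formula, they turn them into polyhedral approximations of the $\epsilon$-enlargement \cite{BIS}
\[
T^\epsilon(x):=\{v:\ \langle w-v,y-x\rangle\geq-\epsilon\ \mbox{ for all } y\in\R^N,\ w\in T(y)\}.
\]
Nagesseur \cite{Nag} gave a method with two such approximations. His stated aim was to prepare bundle methods for a sum $T=A+B$, and in particular a bundle version of Tseng's splitting \cite{Tseng}:
\begin{equation}\label{tseng}
y^k=(\Id+cB)^{-1}(x^k-cA(x^k)),\qquad x^{k+1}=y^k-c\,(A(y^k)-A(x^k)).
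\end{equation}
The proposed route goes through the hybrid extragradient-proximal method of Solodov and Svaiter \cite{HPE}, which contains (\ref{tseng}). Indeed, if $A$ is $L$-Lipschitz, then $v^k:=(x^k-x^{k+1})/c$ satisfies
\[
v^k\in T(y^k),\qquad \|cv^k+y^k-x^k\|\leq cL\,\|y^k-x^k\|.
\]
This argument needs $T$ and $B$ to be maximal monotone, but it asks nothing of $A$ beyond Lipschitz continuity. We study how efficient a bundle splitting method can be under these hypotheses.\bigbreak

Suppose that $T$ is strongly monotone with modulus $1$, that its zero lies in the unit ball, and that $A$ and $B$ have Lipschitz constants $1\leq\kappa_A\leq\kappa_B$. We want the zero within distance $1/2$, using $n_A$ evaluations of $A$ and $n_B$ evaluations of $B$. Two strategies are known.

The first one keeps the splitting and computes the backward steps approximately, following the sliding idea of Lan \cite{Lan}. Kovalev, Beznosikov, Borodich, Gasnikov and Scutari \cite[Theorems 7--9]{Kov} obtain in this way, with a deterministic method and without monotonicity of $A$,
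\begin{equation}\label{sliding}
n_A=O(\kappa_A),\qquad n_B=O(\kappa_B).
\end{equation}
In their application $B$ is a cheap local model of $T$, and $A=T-B$ is the error of the model. This error is small, expensive to evaluate, and has no reason to be monotone.

The second strategy ignores the splitting and uses the whole bundle as a polyhedral localization of the solution. Such cutting-plane methods \cite{NY,NOR} give
\begin{equation}\label{cutting}
n_A=n_B=O(N\log(2\kappa_B)).
\end{equation}

When $\kappa_A\ll N\ll\kappa_B$, one would like a bundle splitting method to take $n_A$ from (\ref{sliding}) and $n_B$ from (\ref{cutting}). The lower bounds known to us do not exclude this. The classical ones \cite{NY,PR}, and those for a model $B$ close to $T$ \cite{AS,Bez}, concern one count at a time. By (\ref{cutting}), no bound of this kind can exceed the order $N\log(2\kappa_B)$.\bigbreak

In this paper, we prove a joint lower bound. For $N$ large and $32\leq\kappa_A\leq N\leq\kappa_B$, every deterministic method that succeeds on the whole class satisfies, in the worst case,
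\begin{equation}\label{main}
n_A>\frac{N}{10}\qquad\mbox{or}\qquad
n_B\geq c\,\min\left\{\frac{\kappa_B}{\log^2N},\ \frac{\kappa_A\sqrt N}{\log^{7/2}N}\right\},
\end{equation}
where $c>0$ is an absolute constant (Theorem \ref{teomain}). There is no restriction on the bundle, on the points evaluated, or on the computations between two calls. The bound on $n_B$ can be as large as $N^{3/2}$, up to logarithmic factors. Together with upper bounds, it gives the following picture (Corollary \ref{coro}).
\begin{description}
\item[-] If also $\kappa_B\leq N^{1/2}\kappa_A$, then every deterministic method costs, up to logarithmic factors, at least as much as (\ref{sliding}) in both counts or at least as much as (\ref{cutting}) in both counts. There is no intermediate compromise.
\item[-] This statement fails if $1/2$ is replaced by any larger exponent.
\item[-] If $A$ is monotone too, the two advantages can be combined, by keeping one polyhedral approximation for each summand.
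\end{description}
Our contribution is the lower bound. The upper bounds behind the last two items are assembled from classical tools, and are included to show that its hypotheses are needed.\bigbreak

The proof uses a resisting oracle in the sense of Nemirovski and Yudin \cite{NY}. Such an oracle usually spends one dimension per call, so it cannot answer more than $N$ calls. Ours reuses the same space many times. Its new directions are then only almost orthogonal to the old data, as in lower bounds for parallel methods \cite{Nem}, and this creates errors of relative size about $N^{-1/2}$. We repair them afterwards. At a point where only $B$ has been evaluated, the method does not know the value of $T$, so this value can still be corrected and the correction charged to $A$. The difficulty is to find corrections that preserve the monotonicity of $T$, vanish wherever $A$ has been evaluated, and add up to a map with a small Lipschitz constant.

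\section{Preliminary results}

\subsection{Notations and assumptions}

Norms are Euclidean, $\Ball$ is the closed unit ball of $\R^N$, and $P_E$ is the orthogonal projection onto a subspace $E$. A map $G$ is
\begin{description}
\item[-] \emph{$\mu$-strongly monotone} if $\langle G(x)-G(y),x-y\rangle\geq\mu\|x-y\|^2$ for all $x,y$,
\item[-] \emph{$\gamma$-cocoercive} if $\langle G(x)-G(y),x-y\rangle\geq\gamma\|G(x)-G(y)\|^2$ for all $x,y$.
\end{description}
We denote by $\mathcal S_N(\kappa_A,\kappa_B)$ the class of pairs of maps $A,B:\R^N\to\R^N$ such that
\begin{description}
\item[-] $A$ is $\kappa_A$-Lipschitz,
\item[-] $B$ is monotone and $\kappa_B$-Lipschitz,
\item[-] $T=A+B$ is $1$-strongly monotone, and its zero $x^*$ lies in $\Ball$.
\end{description}
Both $B$ and $T$ are then maximal monotone. Other moduli and radii reduce to these by scaling. The subclass in which $A$ is monotone is $\mathcal M_N(\kappa_A,\kappa_B)$.\bigbreak

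A \emph{method} is deterministic and knows $N$, $\kappa_A$ and $\kappa_B$. At each call it chooses, as a function of the previous answers, a point of $\R^N$ and one of the two operators, and it receives the value of this operator at this point. It ends with an output $\hat x\in\R^N$. A \emph{budget} $(n_A,n_B)$ is \emph{sufficient} for a class if some method, on every pair of the class, makes at most $n_A$ calls to $A$ and $n_B$ calls to $B$, and achieves $\|\hat x-x^*\|\leq1/2$. We may assume that the method respects its budget on every sequence of answers, by making it output $0$ when it is undefined or about to exceed the budget.

\begin{remark}
Lower bounds for this task also apply to the usual stopping test of bundle methods. If $v\in T^\epsilon(\hat x)$, the choice $y=(\hat x+x^*)/2$ in the definition of $T^\epsilon$ gives $\|\hat x-x^*\|^2\leq4\epsilon+2\|v\|\,\|\hat x-x^*\|$. So $\|v\|\leq1/8$ and $\epsilon\leq1/64$ imply $\|\hat x-x^*\|\leq1/2$.
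\end{remark}

We recall the classical bound for each count taken separately (see \cite{NY,PR}).

\begin{prop}\label{classical}
Let $32\leq\kappa_A\leq N\leq\kappa_B$. A budget that is sufficient for $\mathcal M_N(\kappa_A,\kappa_B)$ satisfies $n_A>\kappa_A/32$ and $n_B>N/32$.
\end{prop}

\begin{proof}
Let $n$ be an integer with $1\leq n\leq N/32$, and $q=1-1/(16n)$. For orthonormal vectors $\xi^1,\dots,\xi^{4n}$, put
\[
T(x)=16n\Big(x-\frac{\xi^1}{2\sqrt n}-q\sum_{i<4n}\langle\xi^i,x\rangle\xi^{i+1}\Big).
\]
This map is $1$-strongly monotone and $32n$-Lipschitz, with zero $x^*=(4n)^{-1/2}\sum_iq^{i-1}\xi^i\in\Ball$. Given a method that makes $n$ calls to $T$, choose $\xi^t$ orthogonal to the first $t$ points called, for $t\leq n$. Choose the other $3n$ vectors orthogonal to all the points called and to $\hat x$. This is consistent, because the $t$th answer involves only $\xi^1,\dots,\xi^t$. As $q^{4n}\geq3/4$, we get $\|\hat x-x^*\|^2\geq27/64>1/4$. Now take $(A,B)=(T,0)$ with $n=\lfloor\kappa_A/32\rfloor$, and $(A,B)=(0,T)$ with $n=\lfloor N/32\rfloor$.
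\end{proof}

\subsection{Tools for the construction}

\subsubsection{Extensions and almost orthogonal directions}

By Kirszbraun's theorem \cite{Kir}, a Lipschitz map from a subset of $\R^N$ to $\R^N$ extends to $\R^N$ with the same constant. The same holds for $\gamma$-cocoercive maps, since $G$ is $\gamma$-cocoercive exactly when $\Id-2\gamma G$ is nonexpansive. Such a map is monotone and $1/\gamma$-Lipschitz.

We shall also use Azuma's inequality \cite{Az}: if a martingale starts at $0$ and its increments are bounded in absolute value by $c_1,c_2,\dots$, then its final value exceeds $h>0$ with probability at most $\exp(-h^2/(2\sum_ic_i^2))$.

Throughout the paper, $\omega:=5\sqrt{(\log N)/N}$.

\begin{lem}\label{lemdir}
Let $N\geq2$, let $E\subset\R^N$ be a subspace of dimension at least $N/2$, and let $Y$ be a set of at most $N^4$ vectors. There is a unit vector $d\in E$ such that $|\langle d,y\rangle|\leq\omega\|P_Ey\|$ for all $y\in Y$.
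\end{lem}

\begin{proof}
Take $d$ uniformly distributed on the unit sphere of $E$. By the estimate for spherical caps \cite[Lemma 2.2]{Ball}, each inequality fails with probability at most $2\exp(-\omega^2\dim E/2)\leq2N^{-6}$.
\end{proof}

\subsubsection{Dyadic intervals}

Let $\theta=2^k$. For $1\leq j\leq\theta$, let $g_j$ be the largest power of $2$ dividing $j$, and define the sets of integers
\[
I_j:=\{j-g_j+1,\dots,j\},\qquad J_j:=\{j,\dots,j+g_j-1\}\cap\{1,\dots,\theta\}.
\]
These are the intervals of Fenwick's tree \cite{Fen}. Note that $I_\theta=\{1,\dots,\theta\}$ and $J_\theta=\{\theta\}$.

\begin{lem}\label{lemdyadic}
Let $1\leq i,l\leq\theta$.
\begin{description}
\item[(i)] The sets $J_j$ with $i\in I_j$ form a partition of $\{i,\dots,\theta\}$, and there are at most $k+1$ of them.
\item[(ii)] The sets $I_j$ with $l\in J_j$ are pairwise disjoint.
\item[(iii)] One has $\sum_{j<\theta}g_j=k\theta/2$, and $\sum_{l\in J_j}g_l\leq(1+k/2)g_j$ for every $j$.
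\end{description}
\end{lem}

\begin{proof}
The conditions $i\in I_j$ and $l\in J_j$ together mean that $j$ is the only multiple of $g_j$ in $\{i,\dots,l\}$. If $i>l$, no $j$ has this property. If $i\leq l$, exactly one has it, namely the element of $\{i,\dots,l\}$ with the largest $g_j$. This gives (ii) and the partition in (i). The count in (i) holds because the sets $I_j$ of a given size are disjoint. Finally, $\sum_{0<l<2^v}g_l=v2^{v-1}$, and $g_{j+l}=g_l$ for $0<l<g_j$. This gives (iii).
\end{proof}

\section{A resisting oracle with delayed corrections of its bundle}

Let $N\leq n\leq N^{3/2}$, and fix a method with budget $(N/10,n)$. Put $m:=\lfloor N/10\rfloor$, let $\theta=2^k$ be the smallest power of $2$ with $\theta m\geq2n$, and put $K:=k+1$. By adding useless calls to $B$, we arrange that the method makes exactly $\theta m$ calls. We group them into $\theta$ \emph{stages} of $m$ consecutive calls. For large $N$,
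\begin{equation}\label{sizes}
\theta m\leq4n,\qquad\theta\leq50\sqrt N,\qquad K\leq\log N.
\end{equation}
The parameters of the construction are
\[
\delta:=\frac1{\sqrt{200K\theta m}},\qquad r:=\delta\sqrt m,\qquad\lambda:=\frac\delta{4K},\qquad\mu:=\frac\delta4,
\]
\[
a:=8\omega\log N,\qquad b:=\frac\omega r,\qquad L:=\frac{3a}\lambda,\qquad r_j:=2r\sqrt{g_j}\ \ (j<\theta),\qquad r_\theta:=\frac34.
\]
In particular $r_j\geq2r$ for all $j$. We take $N$ so large that
\begin{equation}\label{small1}
8\theta a^2\leq1,\qquad b+\frac{4\lambda b^2}\omega+2\lambda\theta\omega+\frac{\theta\omega a^2}{2\lambda}\leq1,
\end{equation}
\begin{equation}\label{small2}
\frac\lambda a\,(\theta\omega+\sqrt\theta\,b)\leq1,\qquad6a+\lambda\mu\leq1.
\end{equation}
This is possible uniformly in $n$. Indeed, up to constants and powers of $\log N$, the numbers $\omega$ and $a$ equal $N^{-1/2}$, while $b$ equals $(\theta/N)^{1/2}$ and $\lambda$ equals $(\theta N)^{-1/2}$. Up to such factors, the four left-hand sides are therefore at most $(\theta/N)^{1/2}+\theta^{3/2}/N=O(N^{-1/4})$.\bigbreak

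The oracle keeps a private bundle of pairs $(x^s,u^s)$. Here $x^s$ is the $s$th point called, and $u^s$ belongs to the Euclidean space
\[
\mathcal H:=(\R^N\times\R\times\R^N)^\theta,\qquad\mbox{with elements } u=(p_j,\beta_j,v_j)_{1\leq j\leq\theta}.
\]
At the end of stage $j$ the oracle draws a vector $e^j$, and these vectors are orthonormal. The provisional value of $\mu(T-\Id)$ at $x^s$ is $\Phi u^s$, where
\begin{equation}\label{Phi}
\Phi u:=p_\theta+\sum_{j=1}^\theta\big(\theta^{-1/2}v_j-\beta_je^j\big),\qquad\mbox{so that}\quad\|\Phi u\|^2\leq3\|u\|^2.
\end{equation}
The components $\beta_j^s$ and $v_j^s$ are zero until $e^j$ is drawn, so $\Phi u^s$ is always defined. For $0\leq j\leq\theta$, put $\lambda_j:=(2-j/\theta)\lambda$ and
\[
Q_j(x,u):=\langle\Phi u,x\rangle-\lambda_j\|u\|^2,\qquad
V_j(x,u):=Q_j(x,u)+r\sum_{i=1}^\theta\beta_i+\frac\delta2.
\]

The oracle also maintains a point $z$ and subspaces $U_l$ and $W_l$. We write $P_l$ for the projection onto $U_l^\perp$. To \emph{draw a direction of rank $l$} means the following. Let $E$ be the subspace orthogonal to
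\begin{description}
\item[-] the current point $z$ and the vectors $e^i$ already drawn,
\item[-] $U_l$ and all the $W_i$ with $l\in J_i$,
\item[-] the additional vectors named in the step concerned.
\end{description}
Apply Lemma \ref{lemdir} to $E$ and to all the vectors $x^s$, $x^s-x^{s'}$ and $p_i^s$ that exist at this moment. Then multiply the result by an independent uniform random sign. These signs are the only random choices, and all other choices follow fixed rules.

Finally, as soon as $u^s$ and $e^i$ both exist, in whichever order they were created, we put
\begin{equation}\label{corr}
c_i^s:=\omega P_ix^s-\big(a\dist(p_i^s,W_i)+b\|P_ix^s\|\big)e^i.
\end{equation}

\noindent\hrulefill

\begin{algo}\label{oracle}
\textbf{The resisting oracle}\medskip

\noindent\textbf{Initialization:} $z:=0$, $U_0:=\{0\}$, $t:=0$, $j:=1$.\medskip

\noindent\textbf{Step 1: Answering the calls of stage $j$.} Repeat $m$ times:
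\begin{description}
\item[\rm(1.a)] Set $t:=t+1$ and receive the point $x^t$.
\item[\rm(1.b)] Draw a direction $\xi^t$ of rank $j-1$, orthogonal also to the points $x^s$ ($s\leq t$) and the directions $\xi^s$ ($s<t$) of stage $j$. Set $z:=z-\delta\xi^t$.
\item[\rm(1.c)] Let $f^t\in\mathcal H$ have $p_i=\xi^t$ for every $i$ with $j\in I_i$, and all its other components zero.
\item[\rm(1.d)] Take $u^t\in\conv\{f^t,u^1,\dots,u^{t-1}\}$ such that
\[
V_{j-1}(x^t,u^t)\geq0,\qquad Q_{j-1}(x^t-x^s,u^t-u^s)\geq0\quad(s<t).
\]
\item[\rm(1.e)] Set $w^t:=\sum_{i<j}c_i^t$. If $A$ was called, answer $(w^t-Lx^t)/\mu$. If $B$ was called, answer $(\Phi u^t-w^t+(L+\mu)x^t)/\mu$.
\end{description}
\textbf{Step 2: Correcting the bundle.}
\begin{description}
\item[\rm(2.a)] Let $U_j$ be the span of the $x^s$, and $W_j$ the span of the $p_j^s$, over the indices $s\leq t$ at which $A$ was called.
\item[\rm(2.b)] Draw a direction $e^j$ of rank $j$, orthogonal also to the output $\hat x$ if $j=\theta$. Set $z:=z+r_je^j$.
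\item[\rm(2.c)] For all $s\leq t$, modify $u^s$ by setting
\[
\beta_j^s:=a\dist(p_j^s,W_j)+b\|P_jx^s\|,\qquad v_j^s:=\omega\sqrt\theta\,P_jx^s.
\]
\item[\rm(2.d)] If $j=\theta$, STOP. Else, set $j:=j+1$ and LOOP to Step 1.
\end{description}
\end{algo}

\noindent\hrulefill\bigbreak

The parts of the construction have the following roles.
\begin{itemize}
\item The inequalities on $Q_j$ keep the provisional values monotone. Those on $V_j$ leave room for a zero near the final point $z$.
\item The terms in $P_jx^s$ at (2.c) compensate for the fact that the next directions are not exactly orthogonal to $x^s$.
\item The component $p_j^s$ is the part of $p_\theta^s$ that comes from the directions of the stages in $I_j$. The term in $\dist(p_j^s,W_j)$ pays in advance for its inner product with the moves of $z$ whose ranks lie in $J_j$. With this dyadic schedule, each direction $\xi^t$ is paid for at most $K$ times, instead of $\theta$ times.
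\end{itemize}

\begin{remark}\label{rembasic}
\begin{enumerate}
\item The components $p_i^s$ never change after $u^s$ is created. Step (2.c) adds exactly $c_j^s$ to $\Phi u^s$. Moreover $\Phi f^t=\xi^t$, and $\|f^t\|^2\leq K$ by Lemma \ref{lemdyadic}(i).

\item The directions can always be drawn. If call $s$ precedes the stages in $I_i$, then $p_i^s=0$ by (1.c) and (1.d). So $\dim W_i$ is at most the number of calls to $A$ during the stages in $I_i$. By Lemma \ref{lemdyadic}(ii), the $W_i$ with $l\in J_i$ have total dimension at most $N/10$. The codimension of $E$ is thus at most $1+\theta+N/10+N/10+2m\leq N/2$ for large $N$. By (\ref{sizes}), Lemma \ref{lemdir} is applied to $O(N^3)$ vectors.

\item A direction $d$ of rank $l$ satisfies, for the data that exist when it is drawn,
\begin{align}
|\langle d,y\rangle|&\leq\omega\|P_ly\|&&\mbox{for } y=x^s\mbox{ and } y=x^s-x^{s'},\label{orthx}\\
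|\langle d,p_i^s\rangle|&\leq\omega\dist(p_i^s,W_i)&&\mbox{if } l\in J_i.\label{orthp}
\end{align}

\item Each move of $z$ is orthogonal to the current $z$ and to the earlier $e^i$. By Lemma \ref{lemdyadic}(iii), the final point satisfies
\begin{equation}\label{finalz}
\langle e^j,z\rangle=r_j,\qquad\|z-r_\theta e^\theta\|^2=(1+2k)\theta r^2\leq\frac1{100},\qquad\|z\|\leq0.85.
\end{equation}
\end{enumerate}
\end{remark}

\subsection{Analysis of the oracle}

We first show that (1.d) can be carried out. The argument adapts the classical extension of a monotone set by one point \cite{Minty,DF}.

\begin{lem}\label{lemext}
Suppose that, when (1.d) is reached in stage $j$, one has for all $s,s'<t$
\[
Q_{j-1}(x^s-x^{s'},u^s-u^{s'})\geq0,\qquad V_{j-1}(x^s,u^s)\geq\langle\xi^t,x^s\rangle.
\]
Then a vector $u^t$ as in (1.d) exists.
\end{lem}

\begin{proof}
Write $Q,V,x,\xi,f$ for $Q_{j-1},V_{j-1},x^t,\xi^t,f^t$. Sums over $s$ and $s'$ run from $1$ to $t-1$. For $\alpha=(\alpha_0,\dots,\alpha_{t-1})$ in the unit simplex and $u\in\conv\{f,u^1,\dots,u^{t-1}\}$, put
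\[
F(\alpha,u):=\alpha_0V(x,u)+\sum_s\alpha_sQ(x-x^s,u-u^s).
\]
This function is continuous, linear in $\alpha$ and concave in $u$. By the minimax theorem, it is enough to find, for each $\alpha$, some $u$ with $F(\alpha,u)\geq0$.

Take $u=\alpha_0f+\sum_s\alpha_su^s$. Since $\Phi f=\xi$ and $\langle\xi,x\rangle=0$, expanding gives
\begin{multline*}
\alpha_0\langle\Phi u,x\rangle+\sum_s\alpha_s\langle\Phi(u-u^s),x-x^s\rangle\\
=\alpha_0\sum_s\alpha_s\langle\Phi u^s-\xi,x^s\rangle+\sum_{s<s'}\alpha_s\alpha_{s'}\langle\Phi(u^s-u^{s'}),x^s-x^{s'}\rangle,
\end{multline*}
\begin{multline*}
\alpha_0\|u\|^2+\sum_s\alpha_s\|u-u^s\|^2\\
=\alpha_0^2\|f\|^2+\alpha_0\sum_s\alpha_s\|u^s\|^2+\sum_{s<s'}\alpha_s\alpha_{s'}\|u^s-u^{s'}\|^2.
\end{multline*}
The components $\beta_i$ of $f$ vanish. Therefore
\begin{multline*}
F(\alpha,u)=\sum_{s<s'}\alpha_s\alpha_{s'}Q(x^s-x^{s'},u^s-u^{s'})\\
+\alpha_0\sum_s\alpha_s\big(V(x^s,u^s)-\langle\xi,x^s\rangle\big)+\alpha_0^2\Big(\frac\delta2-\lambda_{j-1}\|f\|^2\Big).
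\end{multline*}
The two sums are nonnegative by hypothesis, and $\lambda_{j-1}\|f\|^2\leq2\lambda K=\delta/2$.
\end{proof}

The next result shows that the corrections restore the hypotheses of this lemma for the following stage.

\begin{prop}\label{propinv}
Whatever the random signs, Algorithm \ref{oracle} is well defined. After Step 2 of stage $j$, all the pairs in the bundle satisfy
\begin{equation}\label{inv}
Q_j(x^s-x^{s'},u^s-u^{s'})\geq0,\qquad V_j(x^s,u^s)\geq\omega\|P_jx^s\|.
\end{equation}
\end{prop}

\begin{proof}
We use induction on $j$. For $j=0$ the bundle is empty. Suppose that (\ref{inv}) holds for $j-1$, and consider in turn the calls $t$ of stage $j$. If $s$ belongs to an earlier stage, then $V_{j-1}(x^s,u^s)\geq\langle\xi^t,x^s\rangle$ by (\ref{inv}) and (\ref{orthx}). If $s<t$ belongs to stage $j$, then $V_{j-1}(x^s,u^s)\geq0=\langle\xi^t,x^s\rangle$ by (1.d) and (1.b). So Lemma \ref{lemext} applies at every call. At the end of Step 1, $Q_{j-1}\geq0$ on all differences of pairs, and $V_{j-1}\geq0$ on all pairs.

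Now let $(x,u)$ be either a pair of the bundle or a difference of two pairs, just before (2.c). Let $u^+$ be the corresponding vector after (2.c), and $\beta$ its component $\beta_j$. Put $X=\|P_jx\|$ and $Y=\|u\|$. The distance to a subspace is a seminorm, so $|\beta|\leq aY+bX$. By (\ref{orthx}), $|\langle e^j,x\rangle|\leq\omega X$. Hence
\begin{align*}
Q_j(x,u^+)-Q_{j-1}(x,u)
&=\omega X^2-\beta\langle e^j,x\rangle-\lambda_j(\beta^2+\theta\omega^2X^2)+\frac\lambda\theta Y^2\\
&\geq\omega X^2-\omega X(aY+bX)\\
&\qquad-2\lambda(2a^2Y^2+2b^2X^2+\theta\omega^2X^2)+\frac\lambda\theta Y^2.
\end{align*}
Since $\omega aXY\leq\lambda Y^2/(2\theta)+\theta\omega^2a^2X^2/(2\lambda)$, the last expression is at least
\[
\frac\lambda{2\theta}(1-8\theta a^2)Y^2+\omega\Big(1-b-\frac{4\lambda b^2}\omega-2\lambda\theta\omega-\frac{\theta\omega a^2}{2\lambda}\Big)X^2,
\]
which is nonnegative by (\ref{small1}). For differences, this proves the first inequality in (\ref{inv}). For a single pair, it shows that the new value of $V_j$ exceeds the old value of $V_{j-1}$ by at least $r\beta_j^s\geq\omega\|P_jx^s\|$. This proves the second one.
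\end{proof}

From now on, $z$ and $u^s$ denote the final values. The random signs are used only in the following result.

\begin{prop}\label{propz}
For some choice of the signs, every pair of the bundle satisfies
\begin{equation}\label{margin}
\langle\Phi u^s,z\rangle+r\sum_j\beta_j^s\leq-\delta.
\end{equation}
\end{prop}

\begin{proof}
Let $h^l$ be the sum of the moves of $z$ along directions of rank $l$. It consists of $r_le^l$ (if $l\geq1$) and of the vectors $-\delta\xi^t$ of stage $l+1$ (if $l<\theta$). Thus $z=h^0+\dots+h^\theta$. Put $H^j:=\sum_{l\in J_j}h^l$. For $j<\theta$, Lemma \ref{lemdyadic}(iii) shows that the squares of the coefficients of the directions in $H^j$ add up to
\[
g_jr^2+4r^2\sum_{l\in J_j}g_l\leq\Big(\frac54+\frac k2\Big)r_j^2\leq2Kr_j^2.
\]
The final bound holds for $H^\theta=r_\theta e^\theta$ as well.

Fix $j$ and $s\leq jm$, and condition on the signs drawn before that of $e^j$. This fixes $p_j^s$ and $W_j$. Then $\langle p_j^s,H^j\rangle$ is the final value of a martingale with one increment for each direction in $H^j$, and these increments are bounded by means of (\ref{orthp}). By Azuma's inequality, the estimate
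\begin{equation}\label{azuma}
\langle p_j^s,H^j\rangle\leq\frac{ar_j}2\dist(p_j^s,W_j)
\end{equation}
fails with probability at most $\exp(-a^2/(16K\omega^2))\leq N^{-4}$. (If the distance is zero, both sides vanish.) There are at most $\theta^2m\leq200N^2$ couples $(j,s)$. For large $N$ we can therefore fix signs for which (\ref{azuma}) holds for all of them.

By (\ref{Phi}) and (\ref{finalz}), the left-hand side of (\ref{margin}) equals $\psi_0(u^s)+\sum_{j=1}^\theta\psi_j(u^s)$, with the linear forms
\begin{align*}
\psi_0(u)&:=\langle p_\theta,z\rangle-\sum_{j=1}^\theta\langle p_j,H^j\rangle,\\
\psi_j(u)&:=\langle p_j,H^j\rangle+\theta^{-1/2}\langle v_j,z\rangle-(r_j-r)\beta_j.
\end{align*}

If call $t$ belongs to stage $i$, then Lemma \ref{lemdyadic}(i) gives
\[
\psi_0(f^t)=\langle\xi^t,h^0+\dots+h^{i-1}\rangle=-\delta.
\]
The last equality holds because $\xi^t$ is orthogonal to the value of $z$ at the moment it was drawn, and to the later directions of its stage. The form $\psi_0$ involves only the components $p_j$, which are never corrected. By (1.d) and induction, $\psi_0(u^s)=-\delta$ for all $s$.

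It remains to see that $\psi_j(u^s)\leq0$ for $j\geq1$. Let first $s\leq jm$. We use (\ref{azuma}), $\|z\|\leq1$, $\omega=rb$ and $r_j-r\geq\max\{r_j/2,r\}$ to get
\[
\langle p_j^s,H^j\rangle+\theta^{-1/2}\langle v_j^s,z\rangle\leq\frac{ar_j}2\dist(p_j^s,W_j)+rb\|P_jx^s\|\leq(r_j-r)\beta_j^s.
\]
For $s>jm$, the block $(p_j,\beta_j,v_j)$ of $f^s$ is zero. No correction after stage $j$ changes this block in any pair. So the inequality passes to these indices by (1.d) and induction.
\end{proof}

We can now turn the bundle into two operators defined on the whole space.

\begin{prop}\label{prophard}
There is a pair $(A,B)$ in
\[
\mathcal S_N\big(10^7\,nN^{-1/2}\log^{7/2}N,\ 10^7\,n\log^2N\big)
\]
on which the output of the method satisfies $\|\hat x-x^*\|>1/2$.
\end{prop}

\begin{proof}
Fix signs as in Proposition \ref{propz}.\medskip

\emph{The monotone part.} Put $G(x^s):=\Phi u^s$ and $G(z):=-\mu r_\theta e^\theta$. By (\ref{inv}) with $j=\theta$ and (\ref{Phi}), the values at the points $x^s$ satisfy the inequality of $\lambda/3$-cocoercivity. Next, (\ref{inv}) and (\ref{margin}) give
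\[
\langle\Phi u^s,x^s-z\rangle\geq\lambda\|u^s\|^2+\frac\delta2+\omega\|P_\theta x^s\|.
\]
By (\ref{orthx}) and (\ref{finalz}), we have $\langle\mu r_\theta e^\theta,x^s-z\rangle\geq-\omega\|P_\theta x^s\|-\mu$. Adding these inequalities,
\[
\langle G(x^s)-G(z),x^s-z\rangle\geq\lambda\|u^s\|^2+\mu\geq\frac\lambda6\|G(x^s)-G(z)\|^2.
\]
So $G$ is well defined, even if some points coincide, and it extends to a $\lambda/6$-cocoercive map on $\R^N$.\medskip

\emph{The sum of the corrections.} Put $A_0(x^s):=\sum_{j=1}^\theta c_j^s$. Let $x=x^s-x^{s'}$ and $u=u^s-u^{s'}$. From (\ref{inv}) and (\ref{Phi}) we get $\|u\|\leq\sqrt3\,\|x\|/\lambda$. The $e^j$ are orthonormal, so (\ref{corr}) and (\ref{small2}) give
\begin{align*}
\|A_0(x^s)-A_0(x^{s'})\|
&\leq\theta\omega\|x\|+\Big(\sum_j\big(a\|p_j^s-p_j^{s'}\|+b\|x\|\big)^2\Big)^{1/2}\\
&\leq(\theta\omega+\sqrt\theta\,b)\|x\|+a\|u\|\leq L\|x\|.
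\end{align*}
So $A_0$ is well defined, and it extends to an $L$-Lipschitz map on $\R^N$.\medskip

\emph{The pair.} Define
\[
A:=\frac{A_0-L\,\Id}\mu,\qquad B:=\frac{G-A_0+(L+\mu)\Id}\mu,\qquad T=A+B=\frac G\mu+\Id.
\]
Since $G$ and $L\,\Id-A_0$ are monotone, $B$ is monotone and $T$ is $1$-strongly monotone. The Lipschitz constant of $A$ is at most $6a/(\lambda\mu)$. That of $B$ is at most $(6+6a+\lambda\mu)/(\lambda\mu)\leq7/(\lambda\mu)$. The announced constants follow from
\[
\frac1{\lambda\mu}=3200K^2\theta m\leq12800\,n\log^2N,\qquad a=40N^{-1/2}\log^{3/2}N.
\]
As $T(z)=z-r_\theta e^\theta$, strong monotonicity and (\ref{finalz}) give $\|x^*-z\|\leq1/10$. In particular $x^*\in\Ball$.\medskip

\emph{The answers.} Let call $t$ belong to stage $j$. After this call, $\Phi u^t$ was increased by $\sum_{i\geq j}c_i^t=A_0(x^t)-w^t$. So $G(x^t)-A_0(x^t)$ equals the value that $\Phi u^t-w^t$ had at (1.e), and every call to $B$ was answered by $B(x^t)$. If $A$ was called, then $x^t\in U_i$ and $p_i^t\in W_i$ for all $i\geq j$. Hence $c_i^t=0$ for these $i$, so $A_0(x^t)=w^t$ and the answer was $A(x^t)$.

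The method is deterministic, so on $(A,B)$ it makes the same calls and returns the same $\hat x$. Since $\hat x$ is orthogonal to $e^\theta$,
\[
\|\hat x-x^*\|\geq\langle e^\theta,x^*\rangle\geq\frac34-\frac1{10}>\frac12.\qedhere
\]
\end{proof}

These results lead to our main theorem.

\begin{teo}\label{teomain}
There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\geq N_0$ and $32\leq\kappa_A\leq N\leq\kappa_B$. If a deterministic method achieves $\|\hat x-x^*\|\leq1/2$ on every pair of $\mathcal S_N(\kappa_A,\kappa_B)$ with budget $(n_A,n_B)$, and if $n_A\leq N/10$, then
\[
n_B\geq c\,\min\left\{\frac{\kappa_B}{\log^2N},\ \frac{\kappa_A\sqrt N}{\log^{7/2}N}\right\}.
\]
\end{teo}

\begin{proof}
Let $n$ be $10^{-7}$ times the minimum, so that $n\leq N^{3/2}$. If $n\geq N$, Proposition \ref{prophard} shows that the budget $(N/10,n)$ is not sufficient, and hence $n_B>n$. If $n<N$, Proposition \ref{classical} gives $n_B>N/32>n/32$.
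\end{proof}

\begin{remark}
A bundle method designed for a multivalued $B$ must in particular work on the pairs above. Taking $\kappa_B=N^{3/2}$, we see that a deterministic one with at most $N/10$ evaluations of $A$ needs $c\,\kappa_A\sqrt N/\log^{7/2}N$ calls to the oracle of $B$. This holds even if $T$ is known to be bounded by $4N^{3/2}$ on $\Ball$, in which case $O(N\log N)$ calls to both operators would be enough.
\end{remark}

\subsection{Sharpness of the bound}

We now show that the factor $\sqrt N$ and the lack of monotonicity of $A$ both matter. We use the method of centers of gravity with a Gaussian weight, and with a final certificate as in \cite{NOR}. Weighted barycenters of separate outer approximations were used for sums of convex functions in \cite{Dong}. Only oracle calls are counted here, and barycenters are taken to be exact.\bigbreak

Let $Z_0\subset\R^d$ be a convex body, and $\Pi$ a coordinate projection with $\|\Pi\zeta\|^2\leq2$ on $Z_0$. Given $\Gamma,\eta>0$, put $\sigma:=d\log(1+\Gamma/\eta)$. Let $\pi$ be the probability measure on $Z_0$ with density proportional to $\exp(-\sigma\|\Pi\zeta\|^2/2)$. At step $t=1,2,\dots$:
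\begin{description}
\item[-] compute the barycenter $\zeta^t$ of $Z_{t-1}$ for $\pi$;
\item[-] take an affine function $\phi_t$ with $\phi_t(\zeta^t)\geq0$ and $\phi_t\leq\Gamma$ on $Z_0$;
\item[-] stop if $\max_{s\leq t}\phi_s\geq-\eta$ on $Z_0$, and otherwise set $Z_t:=Z_{t-1}\cap\{\phi_t\leq0\}$.
\end{description}

\begin{lem}\label{lemcut}
\begin{description}
\item[(i)] The scheme stops after at most $1+5\sigma$ steps. There are then convex weights $\alpha_t$ with $\sum_t\alpha_t\phi_t\geq-\eta$ on $Z_0$.
\item[(ii)] For any steps $t_1<t_2<\cdots$, one has $\sum_i\|\Pi(\zeta^{t_{i+1}}-\zeta^{t_i})\|^2\leq4$.
\end{description}
\end{lem}

\begin{proof}
(i) If the scheme does not stop at step $t$, some $\zeta\in Z_0$ has $\phi_s(\zeta)<-\eta$ for all $s\leq t$. Then $Z_t$ contains $\zeta+\frac\eta{\Gamma+\eta}(Z_0-\zeta)$, and so $\pi(Z_t)\geq e^{-2\sigma}$. A halfspace containing the barycenter of a log-concave probability has measure at least $1/e$ \cite[Lemma 5.12]{LV}. Hence $\pi(Z_t)\leq(1-1/e)^t$, which gives $t\leq5\sigma$. The weights come from the minimax theorem.

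(ii) This is a form of Talagrand's transportation inequality \cite{Tal}. Let $s<t$, and let $\zeta$ have the law $\pi$ conditioned on $Z_{s-1}$. By Pr\'ekopa's theorem, the density of $\Pi\zeta$ is $\exp(-\sigma\|\cdot\|^2/2)$ times a log-concave function. Such a density has covariance at most $\Id/\sigma$ \cite{BL}, and so have all its exponential tilts. These covariances are the Hessians of the logarithmic Laplace transform. Together with Jensen's inequality on $Z_{t-1}$, this gives, for every $y$,
\[
e^{\|y\|^2/(2\sigma)}\geq\mathbb E\,e^{\langle y,\Pi(\zeta-\zeta^s)\rangle}\geq\frac{\pi(Z_{t-1})}{\pi(Z_{s-1})}\,e^{\langle y,\Pi(\zeta^t-\zeta^s)\rangle}.
\]
With $y=\sigma\Pi(\zeta^t-\zeta^s)$, we get $\frac\sigma2\|\Pi(\zeta^t-\zeta^s)\|^2\leq\log(\pi(Z_{s-1})/\pi(Z_{t-1}))$. Along the steps $t_i$, the right-hand sides add up to at most $2\sigma$.
\end{proof}

\begin{prop}\label{propupper}
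Let $A$ be $\kappa$-Lipschitz, and let $B$ be maximal monotone with domain $\R^N$, possibly multivalued, with an oracle returning one element of $B(x)$. Suppose that $T=A+B$ is $1$-strongly monotone, has its zero in $\Ball$, and is bounded by $M$ on $\Ball$, where $M\geq\kappa\geq1$. Then a deterministic method achieves $\|\hat x-x^*\|\leq1/2$ with $O(N\log(2M))$ calls to $B$ and
\begin{description}
\item[(i)] $O(\min\{\kappa^2,N\log(2M)\})$ calls to $A$ in general,
\item[(ii)] $O(\kappa)$ calls to $A$ if $A$ is monotone.
\end{description}
\end{prop}

\begin{proof}
(i) Take $Z_0=\Ball$, $\Pi=\Id$, $\eta=1/8$ and $\Gamma=3M$. At each barycenter $x^t$, obtain $b^t\in B(x^t)$. Evaluate $A$ at $x^t$ only if $t=1$, or if $x^t$ is at distance at least $1/(16\kappa)$ from the last point where $A$ was evaluated. Let $a^t$ be the last value of $A$ obtained, and put $\phi_t(x)=\langle a^t+b^t,x-x^t\rangle$. By Lemma \ref{lemcut}(ii), $A$ is called at most $1+1024\kappa^2$ times, and it is called at most once per step. Since $\|a^t-A(x^t)\|\leq1/16$, we have $\phi_t(x^*)\leq-\|x^t-x^*\|^2+1/8$. So $\sum_t\alpha_t\|x^t-x^*\|^2\leq1/4$, and we return $\hat x=\sum_t\alpha_tx^t$.\medskip

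(ii) Replace $A$ by $(A-A(0))/\kappa$ and $B$ by $(B+A(0))/\kappa$. Now $A$ is nonexpansive, $A(0)=0$, $B$ is bounded by $2M/\kappa$ on $\Ball$, and $T$ is $1/\kappa$-strongly monotone. Take $Z_0=\Ball\times\Ball\times[-2,2]$, with points $\zeta=(x,v,\tau)$ and $\Pi\zeta=(x,v)$. Take $\eta=1/(64\kappa)$ and $\Gamma=11M/\kappa$, and put $\epsilon(\zeta):=\tau-\langle x,v\rangle$. At the barycenter $\zeta^t=(x^t,v^t,\tau^t)$ there are two cases.
\begin{description}
\item[-] \emph{Null step}, if $\epsilon(\zeta^t)\leq0$. Obtain $b^t\in B(x^t)$ and put
\[
\phi_t(\zeta):=\langle b^t-v,x-x^t\rangle-\epsilon(\zeta).
\]
\item[-] \emph{Serious step}, if $\epsilon(\zeta^t)>0$. Compute $y^t:=x^t-(A(x^t)+v^t)/2$ and put
\[
\phi_t(\zeta):=\langle A(y^t)+v,x-y^t\rangle+\epsilon(\zeta)+\eta.
\]
\end{description}
The product $\langle x,v\rangle$ cancels in both functions, as in Fitzpatrick's representation \cite{Fitz}. So they are affine, and they are at most $\Gamma$ on $Z_0$. The two families of cuts are polyhedral outer approximations of the enlargements of $B$ and of $A$.

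At a null step, clearly $\phi_t(\zeta^t)\geq0$. At a serious step, put $h=x^t-y^t$ and $g=A(y^t)+v^t$. Then $\|g-2h\|\leq\|h\|$, that is, $4\langle g,h\rangle\geq\|g\|^2+3\|h\|^2$. So again $\phi_t(\zeta^t)\geq0$. Let $t'$ be the next serious step, and $(x',v')=\Pi(\zeta^{t'}-\zeta^t)$. From $\phi_t(\zeta^{t'})\leq0<\epsilon(\zeta^{t'})$ we get
\[
\eta\leq-\langle g+v',h+x'\rangle\leq\|x'\|^2+\tfrac13\|v'\|^2+\|x'\|\,\|v'\|\leq\tfrac32\|(x',v')\|^2.
\]
By Lemma \ref{lemcut}(ii), there are at most $1+6/\eta=O(\kappa)$ serious steps, and each makes two calls to $A$.

Finally, let $x\in\Ball$ and $w\in T(x)$. At the point $\zeta=(x,-A(x),-\langle x,A(x)\rangle-3\eta)$ of $Z_0$, the monotonicity of $A$ gives $\phi_t(\zeta)+\eta\leq-\eta$ for the serious steps. That of $B$ gives $\phi_t(\zeta)+\eta\leq\langle w,x-x^t\rangle+4\eta$ for the null steps. Since $\sum_t\alpha_t(\phi_t(\zeta)+\eta)\geq0$, the null steps have positive total weight, and the weighted mean $\hat x$ of their points $x^t$ satisfies $\langle w,\hat x-x\rangle\leq4\eta$. The choice $x=(\hat x+x^*)/2$ gives $\|\hat x-x^*\|^2\leq16\kappa\eta=1/4$.
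\end{proof}

To compare all these bounds, fix $0<\gamma_A<1<\gamma_B$ and take $\kappa_A=N^{\gamma_A}$, $\kappa_B=N^{\gamma_B}$. We call $(\nu_A,\nu_B)$ \emph{attainable} if, for every $\rho>0$, the budget $(N^{\nu_A+\rho},N^{\nu_B+\rho})$ is sufficient for all large $N$.

\begin{coro}\label{coro}
For deterministic methods, the following holds.
\begin{description}
\item[(i)] If $\gamma_B\leq\gamma_A+1/2$, the attainable set for $\mathcal S_N$ is exactly
\[
\{\nu_A\geq\gamma_A,\ \nu_B\geq\gamma_B\}\ \cup\ \{\nu_A\geq1,\ \nu_B\geq1\}.
\]
\item[(ii)] For $\mathcal S_N$ and any $\gamma_B>1$, some pair $(\nu_A,1)$ with $\nu_A<1$ is attainable if $\gamma_A<1/2$, and none is if $\gamma_A>1/2$. In particular, the number $1/2$ in (i) cannot be increased.
\item[(iii)] The attainable set for $\mathcal M_N$ is exactly $\{\nu_A\geq\gamma_A,\ \nu_B\geq1\}$.
\end{description}
\end{coro}

\begin{proof}
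By Proposition \ref{classical}, the conditions $\nu_A\geq\gamma_A$ and $\nu_B\geq1$ are necessary for both classes. For $\mathcal S_N$, Theorem \ref{teomain} shows that $\nu_A<1$ forces $\nu_B\geq\min\{\gamma_B,\gamma_A+1/2\}$. Conversely, $(\gamma_A,\gamma_B)$ is attainable by (\ref{sliding}). Proposition \ref{propupper} applies with $M=2(\kappa_A+\kappa_B)$. It shows that $(\min\{2\gamma_A,1\},1)$ is attainable for $\mathcal S_N$, and that $(\gamma_A,1)$ is attainable for $\mathcal M_N$. For the last claim in (ii), take $\gamma_A$ slightly below $1/2$ and $\gamma_B$ slightly above $1$.
\end{proof}

For example, let $\kappa_A=N^{3/4}$ and $\kappa_B=N^{5/4}$, and neglect logarithmic factors. On $\mathcal S_N$, raising the number of evaluations of $A$ from $N^{3/4}$ to $N/10$ saves no calls to $B$: about $N^{5/4}$ are still needed. With $O(N\log N)$ evaluations of $A$, this number falls to $N$.

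\section{Concluding Remarks}

We have found a limit to the extension of bundle methods to split operators proposed in \cite{Nag}. Suppose that only $B$ and the sum are known to be monotone, which is all that the hybrid proximal analysis of Tseng's method uses. Then, for $\kappa_A\leq N\leq\kappa_B\leq N^{1/2}\kappa_A$, no deterministic use of the bundle improves on both sliding and cutting planes by more than logarithmic factors. When both summands are monotone, two polyhedral approximations do combine the advantages of these methods.

Two questions remain open. Our oracle places its corrections according to the points where $A$ has been called, so the proof does not cover randomized methods. Also, for $\kappa_B$ much larger than $N^{1/2}\kappa_A$, and in particular for a general multivalued $B$, Theorem \ref{teomain} still applies, but we do not know the exact trade-off.

\end{document}
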